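\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\e{\varepsilon}

\title{Bang-bang property without control constraints\\ for some one-dimensional semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time optimal null controls of $y_t-y_{xx}+f(y)=\chi_\omega u$ on an interval, as the bound on the controls tends to infinity. Here $\omega$ is a subinterval adjacent to one endpoint, and $f$ is odd, is nonnegative and convex on $[0,\infty)$, and satisfies the Keller--Osserman condition. If the initial state does not vanish identically outside $\overline\omega$, the optimal times have a positive limit. We prove that, in the uncontrolled region, exactly one solution with this initial state vanishes at the limit time, and that the optimal states converge to it. This solution is bang-bang: its value at the edge of $\omega$ is $+\infty$ and $-\infty$ in turn. There are infinitely many switches, and the $j$-th one occurs within $C/j$ of the final time. This rate is sharp for $f(y)=|y|^{m-1}y$ with $m>2$.
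\end{abstract}

\section{Introduction}

Let $\Omega=(0,L)$ and $\omega=(\ell,L)$, where $0<\ell<L$. Fix $q\in[2,\infty)$ and set, for $M>0$,
\[
\mathcal U_M\triangleq\{u\in L^\infty(0,+\infty;L^q(\Omega)):\ \|u(t)\|_{L^q(\Omega)}\le M\ \mbox{for a.e. } t>0\}.
\]
We make two assumptions on $f:\mathbb R\to\mathbb R$:\\

\noindent $(H_1)$ $f$ is odd, and it is nonnegative and convex on $[0,\infty)$;\\
\noindent $(H_2)$ $\int^{\infty}F(r)^{-1/2}\,dr<\infty$, where $F(r)\triangleq\int_0^r f$.\\

\noindent By $(H_1)$, $f$ is nondecreasing and locally Lipschitz. Assumption $(H_2)$ is the condition of Keller \cite{Keller} and Osserman \cite{Osserman}. Examples are $|r|^{m-1}r$ with $m>1$, $\sinh r$, and $r\log^p(2+|r|)$ with $p>2$.

Let $y_0$ belong to $C_0(\Omega)$, the space of continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. We consider the controlled equation
\begin{equation}\label{state}
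\left\{
\begin{array}{ll}
y_t-y_{xx}+f(y)=\chi_\omega u&\mbox{in }\Omega\times(0,+\infty),\\
y=0&\mbox{on }\partial\Omega\times(0,+\infty),\\
y(0)=y_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
where $y(t)$ stands for $y(\cdot,t)$, and the problem
\[
(P_M)\qquad T^*(M)\triangleq\inf\{T>0:\ y(T;y_0,u)=0\mbox{ for some }u\in\mathcal U_M\}.
\]
Wang and Yan \cite{WY} proved, in any dimension and for every locally Lipschitz $f$ with $f(r)r\ge0$, that $(P_M)$ has optimal controls and that they are bang-bang: $\|u^*(t)\|_{L^q(\Omega)}=M$ for a.e.\ $t\in(0,T^*(M))$. Their theorem allows superlinear $f$ and holds for every $M$. For such $f$, the limit
\[
T_\infty=T_\infty(y_0)\triangleq\lim_{M\to\infty}T^*(M)
\]
can be positive, so a time optimal problem survives when the constraint is removed. We ask what becomes of the bang-bang property there. Is there still an optimal state, and is there anything for it to saturate?

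To state the answer, we call $y$ a \emph{trajectory} on $[a,b]$ if $y\in C([0,\ell)\times[a,b])$ and
\begin{equation}\label{free}
y_t-y_{xx}+f(y)=0\ \mbox{ in }(0,\ell)\times(a,b),\qquad y(0,t)=0\ \mbox{ for }t\in[a,b].
\end{equation}
Nothing is required at $x=\ell$, not even boundedness. Let $\mathcal S(T)$ be the set of trajectories on $[0,T]$ with $y(0)=y_0$ and $y(T)=0$ on $[0,\ell)$. Define $U$ on $(-\infty,\ell)$ by
\[
\int_{U(x)}^\infty\frac{dr}{\sqrt{2F(r)}}=\ell-x .
\]
Then $U>0$, $U'=\sqrt{2F(U)}$, $U''=f(U)$, and $U(x)\to+\infty$ as $x\uparrow\ell$. For $f(r)=r^3$ one has $U(x)=\sqrt2/(\ell-x)$. Our main result is the following.

\begin{Theorem}\label{Main}
Assume $(H_1)$ and $(H_2)$, and let $y_0\in C_0(\Omega)$ be not identically zero on $(0,\ell)$.

\smallskip\noindent
(i) $T_\infty$ is positive, and it is the least $T$ with $\mathcal S(T)\neq\emptyset$. The set $\mathcal S(T_\infty)$ has exactly one element $y_\infty$. If $y_M$ is any optimal state of $(P_M)$, then $y_M\to y_\infty$ locally uniformly in $[0,\ell)\times[0,T_\infty]$ as $M\to\infty$.

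\smallskip\noindent
(ii) There are $\sigma\in\{-1,1\}$ and an infinite sequence $0=t_0<t_1<t_2<\cdots$, converging to $T_\infty$, such that
\[
y_\infty-\sigma(-1)^jU\quad\mbox{is bounded on }[0,\ell)\times[t,t_{j+1}]
\]
for all $j\ge0$ and $t\in(t_j,t_{j+1})$. In particular,
\[
\lim_{x\uparrow\ell}y_\infty(x,t)=\sigma(-1)^j\infty\quad\mbox{for }t\in(t_j,t_{j+1}].
\]

\noindent
(iii) There is $C>0$, independent of $y_0$, such that $T_\infty-t_j\le C/j$ for all $j\ge1$. If $f(r)=|r|^{m-1}r$ with $m>2$, then also $T_\infty-t_j\ge c/j$ for all $j\ge1$, with some $c>0$ that may depend on $y_0$.
\end{Theorem}

Every trajectory starting from $y_0$ satisfies $|y|\le U+\|y_0\|_\infty$ (Lemma~\ref{Compact}). So the absorption creates a constraint of its own, and by (ii) the optimal trajectory saturates it, up to a bounded term, at every positive time. Since $y_\infty$ is unbounded, no bounded control reaches zero at time $T_\infty$. The proof also shows that $|y_0|\le\xi$ implies $T_\infty(y_0)\le T_\infty(\xi)$ (Corollary~\ref{Order}).

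For bounded controls, the bang-bang property of parabolic time optimal problems goes back to Fattorini \cite{Fattorini}. Mizel and Seidman \cite{MS} and G.~Wang \cite{Wang} derived it for the heat equation from a translation in time and null controllability from measurable sets of times. Phung, Wang and Zhang \cite{PWZ} treated globally Lipschitz $f$, for which $T_\infty=0$, and \cite{WY} removed the global Lipschitz assumption. For the linear one-dimensional heat equation with bounded boundary controls and a terminal cost, switching times that can accumulate only at the final time are studied in \cite{TW} and the references there. In all these works, the constraint that is saturated is part of the data.

It is known that superlinear absorption limits the effect of a control. Solutions that are infinite on the boundary, studied in \cite{BDD}, were used as obstructions to approximate controllability by D\'iaz and Ramos \cite{DR}. Ani\c{t}a and Tataru \cite{AT} showed that dissipative equations can require a positive time for null controllability. So the positivity of $T_\infty$ is a known phenomenon. Recently, Le Balc'h \cite{LB} and Chorfi, Et-tahri and Maniar \cite{CEM} proved that $T_\infty=0$ for $f(r)=r\log^p(2+|r|)$ with $1<p<2$ and with $p=2$, respectively. Theorem~\ref{Main} covers all larger $p$. These works decide whether a waiting time exists. We know of no earlier result on how the least waiting time is attained.

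The argument of \cite{WY} needs a bounded optimal state and an unused part of the control bound, and neither is available here. We keep its translation in time, but combine it with the nodal argument of Sturm and Matano \cite{Matano}, the parametrization of step functions of Hobby and Rice \cite{HR}, and the determinants of Karlin and McGregor \cite{KM}. The closest work in method is that of L\"u and Wang \cite{LW}. They use prescribed zeros, determinants and comparison with ordered initial data to prove small-time controllability of $y_t=y_{xx}+y^3$, an equation with no waiting time. These tools are one-dimensional, and we prove nothing in higher dimensions.

Two known results will be used. Below, $c$ and $C$ denote positive constants that may change from line to line.

\begin{Lemma}\label{Local}\cite{FCZ}
There is $C_1=C_1(f,\ell,L)>0$ with the following property. If $0<\e\le1$, $\xi\in C_0(\Omega)$ and $\|\xi\|_\infty\le e^{-C_1/\e}$, then there is $u\in L^\infty(\Omega\times(0,\e))$ such that $|y(\cdot;\xi,u)|\le1$ on $\Omega\times(0,\e)$ and $y(\e;\xi,u)=0$.
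\end{Lemma}

\begin{Lemma}\label{Ang}\cite[Theorem D]{Angenent}
Let $w$ be a continuous solution of $w_t-w_{xx}+Vw=0$ on $[x',x'']\times[a,b]$, where $V\in L^\infty$. Assume that $w(x',t)\ne0$ and $w(x'',t)\neq0$ for all $t\in[a,b]$. Then $w(t)$ has finitely many zeros for $t>a$. If $w(t)$ has a multiple zero and $a<t'<t<t''\le b$, then $w(t'')$ has fewer zeros than $w(t')$.
\end{Lemma}

\begin{Remark}
Lemma~\ref{Local} is the usual consequence of the linear estimate in \cite[Section 3]{FCZ}. For potentials $0\le V\le f(1)$, that estimate gives null controls with $\|u\|_\infty\le e^{C/\e}\|\xi\|_{L^2}$. The states are bounded by $\|\xi\|_\infty+\e\|u\|_\infty$, which is at most $1$ if $C_1$ is large. Since $f(r)/r$ extends continuously to $r=0$, Kakutani's theorem applies as in \cite{FCZ} or \cite[Proposition 3.1]{WY}.
\end{Remark}

Section 2 contains estimates for trajectories and for the nodal sets of their differences. Theorem~\ref{Main} is proved in Section 3.

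\section{Preliminary results}

Assumptions $(H_1)$ and $(H_2)$ are in force from now on. The difference $w$ of two trajectories solves
\begin{equation}\label{linear}
w_t-w_{xx}+Vw=0,
\end{equation}
where $V\ge0$ is a difference quotient of $f$ and is locally bounded in $[0,\ell)\times[a,b]$. Hence the comparison principle holds. As usual, for bounded functions it is not affected by finitely many exceptional boundary points. We write $S(t)$ for the Dirichlet heat semigroup on $(0,\ell)$.

\begin{Lemma}
There is $r_0\ge1$ such that
\begin{align}
f(r)&\ge r\log^2r&&\mbox{for }r\ge r_0,\label{f1}\\
f(r_1)-f(r_2)&\ge 2f\big((r_1-r_2)/2\big)&&\mbox{for }r_1\ge r_2,\label{f2}\\
\frac{f(r_1)-f(r_2)}{r_1-r_2}&\ge\frac{4F(r_1)}{r_1^2}-\frac{f(r_1)}{r_1}&&\mbox{for }r_1>\max\{r_2,0\}.\label{f3}
\end{align}
\end{Lemma}

\begin{proof}
The function $g(\lambda)\triangleq e^{-\lambda}f(e^\lambda)$ is nondecreasing. Since $F(r)\le rf(r)$, $(H_2)$ gives $\int^\infty g^{-1/2}<\infty$. Thus $\lambda g(\lambda)^{-1/2}\le2\int_{\lambda/2}^\lambda g^{-1/2}\to0$ as $\lambda\to\infty$, which proves (\ref{f1}).

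The derivative $f'$ is even, and it is nondecreasing on $(0,\infty)$. Among intervals of a given length, its integral is therefore least on the one centered at $0$. This is (\ref{f2}).

For (\ref{f3}), put $\beta=f(r_1)/r_1$. The function $r\mapsto\beta r-f(r)$ is concave on $[0,\infty)$ and vanishes at $0$ and $r_1$. Let $A\ge0$ be its maximum on $[0,\infty)$, which is attained in $[0,r_1]$. By concavity, its integral over $[0,r_1]$ is at least $Ar_1/2$. So the right side of (\ref{f3}) is at most $\beta-2A/r_1$. The left side is at least $\beta$ if $r_2\ge0$, and at least $\beta-A/(r_1+|r_2|)$ if $r_2<0$.
\end{proof}

\begin{Lemma}\label{Compact}
Every trajectory on $[0,T]$ satisfies $|y|\le U+\|y(0)\|_\infty$. Let $y_n$ be trajectories on $[0,T]$ whose initial values converge in $C([0,\ell])$. Then a subsequence converges to a trajectory, locally uniformly in $[0,\ell)\times[0,T]$, and its $x$-derivatives converge locally uniformly in $[0,\ell)\times(0,T]$.
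\end{Lemma}

\begin{proof}
The function $U(x+\e)+\|y(0)\|_\infty$ is a supersolution on $[0,\ell-\e)$ and is infinite at $x=\ell-\e$. Compare it with $\pm y$ and let $\e\to0$. The second assertion follows from this bound, local parabolic estimates and the Arzel\`a--Ascoli theorem.
\end{proof}

Let $R=[0,\ell]\times[a,b]$. We call $[0,\ell)\times\{a\}$ its \emph{bottom} and $\{\ell\}\times[a,b]$ its \emph{right side}. A function is \emph{regular} on $[a,b]$ if it is bounded and extends continuously to $R$ minus finitely many points of the right side. These points are always discarded. Solutions of (\ref{state}) with $u\in\mathcal U_M$ are continuous \cite[Proposition 2.3]{WY}, so they restrict to regular trajectories.

Let $\mathcal D(a,b)$ be the set of regular functions $v\ge0$ that vanish at $x=0$ and $x=\ell$ and satisfy
\begin{equation}\label{sub}
v_t-v_{xx}+2f(v/2)\le0
\end{equation}
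in the sense of distributions. By a \emph{component} of a regular function $w$ we mean a connected component of $\{w\neq0\}$ in $R$. Components are relatively open and path connected.

\begin{Lemma}\label{Sub}
Put $\theta(t)\triangleq2r_0e^{1/t}$.

\noindent(i) If $v\in\mathcal D(a,b)$ and $a\le t'<t\le b$, then $v(t)\le S(t-t')v(t')$ and $v(t)\le\theta(t-a)$.

\noindent(ii) Let $w$ be the difference of two regular trajectories, and let $D$ be a union of components of $w$. Then $|w|\chi_D$ is regular and satisfies (\ref{sub}). If $D$ misses the right side, then $|w|\chi_D\in\mathcal D(a,b)$.
\end{Lemma}

\begin{proof}
By (\ref{f1}), $\theta'+2f(\theta/2)\ge0$, so (i) follows by comparison. For (ii), note that $w=0$ on the relative boundary of $D$. For $\lambda>0$, the function $(|w|-\lambda)^+\chi_D$ is locally equal to $0$ or to $(\pm w-\lambda)^+$. It satisfies (\ref{sub}) by Kato's inequality and (\ref{f2}). Now let $\lambda\to0$.
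\end{proof}

Let $\sigma\in\{-1,1\}$. A function $\phi$ on an ordered set \emph{contains the pattern} $[\sigma,k]$ if there are points $p_1<\dots<p_k$ with $\sigma(-1)^{i-1}\phi(p_i)>0$ for all $i$. We then say that $\phi$ \emph{alternates} at these points. Let $\nu(\phi)$ be the supremum of such $k$ over both signs, with $\nu(0)=0$. Let $\Gamma$ be the bottom of $R$, ordered from left to right, followed by the right side, ordered upwards. The next lemma is classical \cite{Matano}; we include the short proof of the form that we need.

\begin{Lemma}\label{Sturm}
Let $w$ be the difference of two regular trajectories on $[a,b]$. Suppose that $w(b)$ alternates at $x_1<\dots<x_k$ in $(0,\ell)$, and let $D_i$ be the component containing $(x_i,b)$. Then each $D_i$ meets $\Gamma$, and any points $p_i\in D_i\cap\Gamma$ satisfy $p_1<\dots<p_k$. In particular, the $D_i$ are disjoint, and $w|_\Gamma$ contains every pattern that $w(b)$ contains.
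\end{Lemma}

\begin{proof}
If $D_i$ missed $\Gamma$, then $|w|\chi_{D_i}$ would vanish by Lemma~\ref{Sub}. Join $(x_i,b)$ to $p_i$ by a path in $D_i$. Consecutive paths are disjoint, because $w$ has opposite signs on them. If $p_{i+1}<p_i$, their endpoints would interlace on $\partial R$, and they would intersect.
\end{proof}

If $w(b)$ oscillates much more than the boundary value does, then one of its oscillations is very small.

\begin{Lemma}\label{Thin}
Let $w$ be the difference of two regular trajectories on $[a,b]$, with $\nu(w(\ell,\cdot))\le k$. If $w(b)$ alternates at $x_1<\dots<x_{k+N}$ in $(0,\ell)$, where $N\ge1$, then
\begin{equation}\label{thin}
\min_i|w(x_i,b)|\le\exp\Big(C+\frac{C}{b-a}-cN^2(b-a)\Big),
\end{equation}
where $c$ and $C$ depend only on $f$ and $\ell$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{Sturm}, the components $D_1,\dots,D_N$ are disjoint and miss the right side. Put $d=(b-a)/3$ and $J=[a+d,a+2d]$. Let $|D_i(t)|$ be the measure of the section of $D_i$ at time $t$. For some $i\le N$ we have $\int_J|D_i(t)|\,dt\le\ell d/N$. By Jensen's inequality,
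\[
\int_J|D_i(t)|^{-2}\,dt\ge dN^2/\ell^2 .
\]
Let $v=|w|\chi_{D_i}\in\mathcal D(a,b)$. By Lemma~\ref{Sub}(i), for $\lambda>0$ and $t\in J$ the function $v_\lambda=(v-\lambda)^+$ vanishes near $x=0$ and $x=\ell$. The energy inequality and Poincar\'e's inequality give
\[
\frac12\frac{d}{dt}\|v_\lambda\|_{L^2}^2\le-\|\partial_xv_\lambda\|_{L^2}^2\le-\pi^2|D_i(t)|^{-2}\|v_\lambda\|^2_{L^2}.
\]
Integrating over $J$ and letting $\lambda\to0$, we obtain
\[
\|v(a+2d)\|_{L^2}\le\sqrt\ell\,\theta(d)\,e^{-\pi^2dN^2/\ell^2}.
\]
Finally, $v(b)\le S(d)v(a+2d)$ and $\|S(d)\|_{L^2\to L^\infty}\le d^{-1/4}$. This proves (\ref{thin}).
\end{proof}

The last lemma of this section applies to unbounded trajectories as well. Its second part uses the determinants of \cite{KM}; compare \cite[Lemma 3.1]{LW}.

\begin{Lemma}\label{Backward}
Let $w$ be the difference of two trajectories on $[a,b]$.

\noindent(i) For all but countably many $t\in(a,b)$ the following holds: if $x_0\in[0,\ell)$ and $w(x_0,t)=w_x(x_0,t)=0$, then $w(t)=0$ on $[x_0,\ell)$.

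\noindent(ii) Suppose that $w$ extends continuously to $R$ with $w(\ell,\cdot)=0$. If $\nu(w(a))<\infty$ and $w(b)=0$, then $w(a)=0$.
\end{Lemma}

\begin{proof}
(i) Extend $w$ to an odd function of $x$. If the assertion fails at $t$, there are rational numbers $x'\in(x_0,\ell)$ and $a'<t<b'$ such that $w\ne0$ on $\{\pm x'\}\times[a',b']$. By Lemma~\ref{Ang}, in each such rectangle $[-x',x']\times[a',b']$ multiple zeros occur at countably many times only. There are countably many such rectangles.

(ii) Suppose that $k=\nu(w(a))\ge1$. Then $w(a)=\pm\sum_{i=1}^k(-1)^i\phi_i$, where the $\phi_i$ are continuous, nonnegative, nonzero, and supported in consecutive intervals with disjoint interiors. Let $w_i$ solve (\ref{linear}) with initial value $\phi_i$ and zero boundary values. It is obtained as the decreasing limit of the solutions with potentials $\min\{V,n\}$. It is continuous on $R$, because $V$ is locally bounded and $0\le w_i(t)\le S(t-a)\phi_i$. By the maximum principle, $w=\pm\sum(-1)^iw_i$.

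On the simplex $0<x_1<\dots<x_k<\ell$, the function $W=\det(w_i(x_j,t))$ solves
\[
W_t-\Delta W+\Big(\sum_{j=1}^kV(x_j,t)\Big)W=0 .
\]
It vanishes on the boundary of the simplex, and at $t=a$ it equals $\prod_i\phi_i(x_i)$, which is nonnegative and nonzero. The potential is nonnegative and locally bounded, so the weak and strong maximum principles give $W>0$ at $t=b$. Hence $w_1(b),\dots,w_k(b)$ are linearly independent. This contradicts $w(b)=0$.
\end{proof}

\section{Proof of Theorem~\ref{Main}}

In this section, $y_0\in C_0(\Omega)$ is not identically zero on $(0,\ell)$. A trajectory that vanishes at some time can be continued by zero, and we do so when needed. We first show that every element of $\mathcal S(T)$ can be approximated with bounded controls.

\begin{Proposition}\label{Approx}
Let $y\in\mathcal S(T)$ and $0<\delta<\min\{1,\ell\}$. There is a bounded control whose state $z$ in (\ref{state}) satisfies
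\[
z(T+\delta)=0\ \mbox{ in }\Omega,\qquad |z-y|\le\delta\ \mbox{ on }[0,\ell-\delta]\times[0,T].
\]
Moreover, $T_\infty=\min\{T>0:\mathcal S(T)\ne\emptyset\}>0$, and $T_\infty$ is bounded independently of $y_0$.
\end{Proposition}

\begin{proof}
For small $\e>0$, choose $\phi_\e\in C_c^\infty(\Omega)$ with $\|\phi_\e-y_0\|_\infty\le\e$. Let $v_\e$ be the bounded solution of $v_t-v_{xx}+f(v)=0$ in $(0,\ell+\e)\times(0,T)$ with
\[
v_\e(x,0)=\phi_\e(x),\qquad v_\e(0,t)=0,\qquad v_\e(\ell+\e,t)=y(\ell-\e,t).
\]
By Lemma~\ref{Compact}, the supremum of $|v_\e|$ on $[0,2\e]\times[0,T]$ tends to zero with $\e$. The maximum principle on $[2\e,\ell+\e]\times[0,T]$ then shows that the supremum of $|v_\e(x,t)-y(x-2\e,t)|$ on this rectangle tends to zero. Therefore $\|v_\e(T)\|_\infty\to0$, and $v_\e\to y$ locally uniformly in $[0,\ell)\times[0,T]$.

Take a smooth $\chi:[0,L]\to[0,1]$, equal to $1$ on $[0,\ell]$ and to $0$ on $[\ell+\e/2,L]$. Set
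\[
H\triangleq\chi v_\e+(1-\chi)(1-t/T)\phi_\e,\qquad u\triangleq H_t-H_{xx}+f(H).
\]
Then $u=0$ for $x<\ell$. Since $\phi_\e$ is smooth, $\partial_xv_\e$ is bounded on the support of $\chi'$, so $u$ is bounded. We have $H(0)=\phi_\e$ and $H(T)=\chi v_\e(T)$. By comparison, $z=y(\cdot;y_0,u)$ satisfies $|z-H|\le\e$. For small $\e$, Lemma~\ref{Local} steers $z(T)$ to zero in time $\delta$. This proves the first assertion.

Bounded controls lie in $\mathcal U_M$ for large $M$, and optimal states of $(P_M)$ restrict to elements of $\mathcal S(T^*(M))$. Hence $T_\infty=\inf\{T>0:\mathcal S(T)\neq\emptyset\}$. By Lemma~\ref{Compact}, some trajectory starting from $y_0$ vanishes at $T_\infty$. In particular, $T_\infty>0$.

Finally, let $y$ be the regular trajectory with $y(0)=y_0$ and $y(\ell,\cdot)=0$. Lemma~\ref{Sub} gives $|y(t)|\le\theta(1)S(t-1)1$ for $t>1$. This is at most $e^{-C_1}$ at a time $t_*$ independent of $y_0$. By Lemma~\ref{Local}, $\mathcal S(t_*+1)\neq\emptyset$.
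\end{proof}

A \emph{bang-bang trajectory of level $K$} is a regular trajectory $Z$ with $Z(0)=y_0$ whose boundary value $Z(\ell,\cdot)$ is a step function with values $\pm K$. Suppose that on $(0,\tau)$ this step function starts with $\sigma K$ and has $k-1$ switches. Then it does not contain the pattern $[-\sigma,k]$ there. We say that $Z$ is \emph{reversed at $\tau$} if $Z(\tau)$ does contain $[-\sigma,k]$.

A reversed trajectory is an obstruction to null controllability. Indeed, if $Z$ is reversed at $\tau$, then no regular trajectory $z$ satisfies
\begin{equation}\label{obstruction}
\sup|z|<K,\qquad \sigma(y_0-z(0))\ge0\ \mbox{ on }[0,\ell),\qquad z(\tau)=0 .
\end{equation}
For such a $z$, Lemma~\ref{Sturm} would show that $(Z-z)|_\Gamma$ contains $[-\sigma,k]$. The first point of this pattern cannot lie on the bottom. So all its points lie on the right side, where $Z-z$ has the sign of $Z$. This is impossible.

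The next proposition produces such obstructions at times close to $T_\infty$.

\begin{Proposition}\label{Reversed}
Let $0<\delta<\min\{\ell,T_\infty/2\}$. Let $z$ be a regular trajectory with $z(0)=y_0$ and $z(T_\infty+\delta)=0$, and let $K>\sup|z|$. Then there are $\tau\in[T_\infty-\delta,T_\infty+\delta]$ and a bang-bang trajectory $Z$ of level $K$ that is reversed at $\tau$ and satisfies $|Z(\tau)|\le\delta$ on $[0,\ell-\delta]$.
\end{Proposition}

\begin{proof}
Let $\mathbb B=\{\zeta\in\mathbb R^n:\sum|\zeta_j|\le1\}$ and $x_j=j\ell/(n+1)$. Take $\zeta\in\mathbb B$ and $|\tau-T_\infty|\le\delta$. Starting from $t=0$, lay down consecutive intervals of lengths $\tau|\zeta_1|,\dots,\tau|\zeta_n|$. Let $Z_{\zeta,\tau}$ be the regular trajectory starting from $y_0$ whose boundary value is $K\operatorname{sign}\zeta_j$ on the $j$-th interval and $0$ after the last one. Define
\[
\Psi_\tau(\zeta)\triangleq\big(Z_{\zeta,\tau}(x_j,\tau)\big)_{j=1}^n+\zeta/n .
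\]
The boundary value depends continuously on $(\zeta,\tau)$ in $L^1$. By comparison with the heat equation, $\Psi$ is continuous in $(\zeta,\tau)$.

Suppose that $\zeta\in\partial\mathbb B$ and $\Psi_\tau(\zeta)=-\lambda\zeta$ with $\lambda\ge0$. Then $Z_{\zeta,\tau}$ is bang-bang on $(0,\tau)$, and $Z_{\zeta,\tau}(x_j,\tau)=-(\lambda+1/n)\zeta_j$. So it is reversed at $\tau$. By (\ref{obstruction}), this cannot happen for $\tau=T_\infty+\delta$. The linear homotopy from $\Psi_{T_\infty+\delta}$ to the identity thus has no zero on $\partial\mathbb B$, and the Brouwer degree of $\Psi_{T_\infty+\delta}$ at $0$ is $1$.

On the other hand, $\Psi_{T_\infty-\delta}$ has no zero in $\mathbb B$ when $n$ is large. Otherwise Lemma~\ref{Compact} would give an element of $\mathcal S(T_\infty-\delta)$ as $n\to\infty$.

By homotopy invariance, for each large $n$ there are $\tau$ and $\zeta\in\partial\mathbb B$ with $\Psi_\tau(\zeta)=0$. Then $Z=Z_{\zeta,\tau}$ is reversed at $\tau$, and $|Z(x_j,\tau)|\le1/n$ for all $j$. By Lemma~\ref{Compact}, the trajectories starting from $y_0$ are equicontinuous on $[0,\ell-\delta]\times[0,2T_\infty]$. So the required bound holds for large $n$.
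\end{proof}

\begin{Corollary}\label{Order}
If $\xi_\pm\in C_0(\Omega)$ and $\xi_-\le y_0\le\xi_+$ on $[0,\ell]$, then
\[
T_\infty(y_0)\le\max\{T_\infty(\xi_-),T_\infty(\xi_+)\}.
\]
In particular, if $\xi\in C_0(\Omega)$ and $|y_0|\le\xi$ on $[0,\ell]$, then $T_\infty(y_0)\le T_\infty(\xi)$.
\end{Corollary}

\begin{proof}
If not, then for small $\delta$ there are regular trajectories $z_\pm$ that start from $\xi_\pm$ and vanish for $t\ge T_\infty(y_0)-\delta$. Apply Proposition~\ref{Reversed} with $K$ also larger than $\sup|z_\pm|$. One of $z_\pm$ satisfies (\ref{obstruction}), a contradiction. The last assertion follows because $f$ is odd.
\end{proof}

We next bound the number of switches of a reversed trajectory, uniformly in its level.

\begin{Proposition}\label{Count}
There is $C_2=C_2(f,\ell,L)$ with the following property. Let $Z$ be a bang-bang trajectory of level $K>1$ that is reversed at $\tau$. If $0<\e\le1$ and $2\e<\tau$, then $Z$ has at most $C_2/\e$ switches in $(0,\tau-2\e]$.
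\end{Proposition}

\begin{proof}
Let $n_1,n_2,n_3$ be the numbers of switches in $(0,\tau-2\e]$, $(\tau-2\e,\tau-\e)$ and $(\tau-\e,\tau)$. Since $Z$ is reversed,
\begin{equation}\label{count1}
\nu(Z(\tau))\ge n_1+n_2+n_3+1 .
\end{equation}
Put $\eta=e^{-C_1/\e}$. Choose a positive integer $N\le C_2/\e$ such that the right side of (\ref{thin}), with $b-a=\e$, is at most $\eta$. Let
\[
\xi\triangleq\max\{-\eta,\min\{\eta,Z(\tau-\e)\}\}.
\]
Where $Z(\tau-\e)-\xi$ is nonzero, it has the sign of $Z(\tau-\e)$, and $|Z(\tau-\e)|>\eta$. Lemma~\ref{Thin}, applied to $w=Z$ on $[\tau-2\e,\tau-\e]$ with $k=n_2+1$, therefore gives
\[
\nu(Z(\tau-\e)-\xi)\le n_2+N .
\]
Extend $\xi$ to an element of $C_0(\Omega)$ with the same norm. By Lemma~\ref{Local}, there is a regular trajectory $z$ on $[\tau-\e,\tau]$ with $z(\tau-\e)=\xi$, $z(\tau)=0$ and $|z|\le1<K$. Lemma~\ref{Sturm}, applied to $Z-z$, yields
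\[
\nu(Z(\tau))\le(n_2+N)+(n_3+1).
\]
Together with (\ref{count1}), this gives $n_1\le N$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{Main}]
Write $T=T_\infty$. The first sentence of (i) is part of Proposition~\ref{Approx}. Let $y^1,y^2\in\mathcal S(T)$. We proceed in five steps.\\

\noindent{\it Step 1. To construct a limit of reversed trajectories}\\

Take small $\delta_n\downarrow0$. For $i=1,2$, let $z_n^i$ be the states given by Proposition~\ref{Approx} for $y^i$ and $\delta_n$. Choose $K_n>n+\sup|z_n^1|+\sup|z_n^2|$. Proposition~\ref{Reversed} gives bang-bang trajectories $Z_n$ of level $K_n$, reversed at times $\tau_n$ with $|\tau_n-T|\le\delta_n$. Continue them to $[0,2T]$ without further switches. Let $k_n-1$ be the number of switches of $Z_n$, and let $s_j^n$ be its $j$-th switching time. We put $s_0^n=0$, and $s_j^n=\tau_n$ for $j\ge k_n$.

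After passing to a subsequence, all $Z_n$ start with the same boundary sign $\sigma_0$, and $s_j^n\to s_j$ for each $j$. Moreover, $z_n^i\to y^i$ and $Z_n\to Z$ in the sense of Lemma~\ref{Compact}. The bound on $Z_n(\tau_n)$ shows that $Z\in\mathcal S(T)$.

By Proposition~\ref{Count}, if $\e\le1$ and $s_j<T-2\e$, then $j\le C_2/\e$. For $j\ge2C_2$, the choice $\e=2C_2/j$ gives $T-s_j\le4C_2/j$. Since $T$ is bounded independently of $y_0$, we get
\begin{equation}\label{rate}
0\le T-s_j\le C/j\quad\mbox{for all }j\ge1,
\end{equation}
with $C$ independent of $y_0$. Some of the $s_j$ may coincide. We call each nonempty interval $(s_j,s_{j+1})$ a \emph{phase}, with sign $\sigma_0(-1)^j$. The phases cover $(0,T)$ apart from the points $s_j$, which can accumulate only at $T$.\\

\noindent{\it Step 2. To find a component of small amplitude}\\

Fix $i\in\{1,2\}$ and write $y=y^i$, $z_n=z_n^i$. Fix a time $s$ in a phase. Put $d_n=T+\delta_n-\tau_n\in[0,2\delta_n]$ and
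\[
w_n(t)\triangleq Z_n(t)-z_n(t+d_n)\ \mbox{ for }t\in[s,\tau_n],\qquad
\eta_n\triangleq\|Z_n(s)-Z_n(s+d_n)\|_\infty .
\]
We first check that $\eta_n\to0$. Choose $s''<s'<s$ in the same phase. For large $n$, the boundary value of $Z_n$ is constant on $[s'',s+d_n]$, so $|Z_n(t)-Z_n(t+d_n)|$ belongs to $\mathcal D(s'',s)$. At time $s'$ this function is bounded by $\theta(s'-s'')$ and tends to zero pointwise, hence in $L^2$. Lemma~\ref{Sub}(i) gives $\eta_n\to0$.

We claim that, for large $n$, $w_n$ has a component $D^n$ such that
\begin{equation}\label{small}
\begin{array}{c}
D^n\mbox{ joins the bottom }t=s\mbox{ to the top }t=\tau_n,\\[2pt]
D^n\mbox{ misses the right side, and }|w_n|\le\eta_n\mbox{ on }D^n .
\end{array}
\end{equation}
The function $w_n(\tau_n)=Z_n(\tau_n)$ contains $[-\sigma_0,k_n]$. Let $D_1,\dots,D_{k_n}$ be the corresponding components, and suppose that none of them satisfies (\ref{small}). By Lemma~\ref{Sub}, each $D_j$ then contains a point $p_j$ that either lies on the right side, or lies on the bottom and has $|w_n(p_j)|>\eta_n$. These points are increasing by Lemma~\ref{Sturm}. Say the first $k'\ge0$ of them lie on the bottom.

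The functions $w_n(s)$ and $(Z_n-z_n)(s+d_n)$ differ by at most $\eta_n$, so the latter contains $[-\sigma_0,k']$. Apply Lemma~\ref{Sturm} on $[0,s+d_n]$ to $Z_n-z_n$, whose initial value is zero. It shows that $Z_n(\ell,\cdot)$ contains $[-\sigma_0,k']$ on $(0,s+d_n)$. As $Z_n(\ell,\cdot)$ is constant on $[s'',s+d_n]$, it contains this pattern on $(0,s)$. Adding the remaining points $p_j$, we find that $Z_n(\ell,\cdot)$ contains $[-\sigma_0,k_n]$. This is impossible, and (\ref{small}) is proved.\\

\noindent{\it Step 3. To prove (i)}\\

Choose a path in $D^n$ from the bottom to the top. Let $\gamma_n(t)$ be the least $x$ such that $(x,t)$ lies on this path. Let $E_n$ be the union of all components of $w_n$ that miss the right side, and put $v_n=|w_n|\chi_{E_n}\in\mathcal D(s,\tau_n)$. Then
\begin{equation}\label{left}
|w_n(x,t)|=v_n(x,t)\quad\mbox{for }x<\gamma_n(t).
\end{equation}
Indeed, suppose that such a point lay in a component meeting the right side. The segment from $(0,t)$ to $(x,t)$, followed by a path in that component, would cross the rectangle from left to right without meeting the chosen path. This cannot happen.

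Let $w=Z-y$. Fix $t\in(s,T)$ outside the countable set of Lemma~\ref{Backward}(i). We have $w_n(t)\to w(t)$ in $C^1_{loc}([0,\ell))$, and along a subsequence $\gamma_n(t)\to x_0\in[0,\ell]$.

Suppose that $x_0<\ell$. Then $w(x_0,t)=0$ by (\ref{small}). Also $w_x(x_0,t)=0$. Otherwise $|\partial_xw_n(t)|\ge c$ on a fixed neighborhood of $x_0$ in $[0,\ell)$. Move from $\gamma_n(t)$ in the direction in which $|w_n(t)|$ increases; if $x_0=0$, this is to the right, since $w_n(0,t)=0$. We stay in $D^n$ and reach values of $|w_n|$ that are bounded away from zero, contrary to (\ref{small}). Thus $w(t)=0$ on $[x_0,\ell)$ by Lemma~\ref{Backward}(i).

Whether $x_0<\ell$ or $x_0=\ell$, it follows from (\ref{left}) that $|w(x,t)|\le\limsup_nv_n(x,t)$ for all $x\in[0,\ell)$. By Lemma~\ref{Sub}(i),
\[
|w(t)|\le\theta(t'-s)\,S(t-t')1\quad\mbox{for }s<t'<t .
\]
By continuity, this holds for every $t\in(t',T]$. Hence, for each $a\in(s,T)$, the function $w$ extends continuously to $[0,\ell]\times[a,T]$, with $w(\ell,\cdot)=0$.

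By Lemma~\ref{Sturm}, $\nu((Z_n-z_n)(a))$ is at most one plus the number of switches of $Z_n$ before $a$. This number is bounded in $n$ by Proposition~\ref{Count}, so $\nu(w(a))<\infty$. As $w(T)=0$, Lemma~\ref{Backward}(ii) gives $w(a)=0$. Since $s$ can be taken arbitrarily small, $w=0$.

We have shown that $y^1=Z=y^2$. So $\mathcal S(T)$ has the single element $y_\infty=Z$. Continue the optimal states $y_M$ by zero after $T^*(M)$. By Lemma~\ref{Compact} they form a relatively compact family, and every limit point as $M\to\infty$ lies in $\mathcal S(T)$. This proves (i).\\

\noindent{\it Step 4. To prove (ii) and the upper bound in (iii)}\\

Let $(a,b)$ be a positive phase. Negative phases are treated in the same way, since $f$ is odd. We claim that, for every $B>U(0)$,
\begin{equation}\label{blow}
U-y_\infty(t)\le B+\theta(t-a)\quad\mbox{for }t\in(a,b],
\end{equation}
and
\begin{equation}\label{persist}
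U-y_\infty(a)\le B\quad\Longrightarrow\quad U-y_\infty(t)\le B\ \mbox{ for }t\in[a,b].
\end{equation}
The second statement is needed because $Z_n$ may switch several times near $a$ even if the preceding phase is also positive.

We have $Z_n(\ell,\cdot)=K_n$ on intervals $(a_n,b_n)$ with $a_n\to a$ and $b_n\to b$. For large $n$, let $U_n(x)=U(x-\e_n)$, where $\e_n\to0$ is defined by $U_n(\ell)=K_n$. Put
\[
g_n\triangleq(U_n-Z_n-B)^+ .
\]
For $t\in(a_n,b_n)$, this function vanishes near $x=0$ and $x=\ell$. By (\ref{f2}), $g_n\in\mathcal D(a_n,b_n)$. So $g_n(t)\le\theta(t-a_n)$, and (\ref{blow}) follows in the limit.

Next let $\psi_n=1/U_n$. Then
\[
\frac{\psi_n''}{\psi_n}=\frac{4F(U_n)}{U_n^2}-\frac{f(U_n)}{U_n}.
\]
Where $g_n>0$, the quotient $(f(U_n)-f(Z_n))/(U_n-Z_n)$ is nonnegative, and by (\ref{f3}) it is at least $\psi_n''/\psi_n$. Kato's inequality gives
\[
\partial_tg_n-\partial_x^2g_n+(\psi_n''/\psi_n)g_n\le0 .
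\]
Multiplying by $\psi_n$ and integrating by parts, we see that $\int_0^\ell g_n\psi_n\,dx$ is nonincreasing on $[a_n,b_n]$. By comparison, $|Z_n|\le U_n+\|y_0\|_\infty$, so the functions $g_n\psi_n$ are uniformly bounded. If $U-y_\infty(a)\le B$, then $g_n(a_n)\to0$ pointwise. By dominated convergence,
\[
\int_0^\ell\frac{(U-y_\infty(t)-B)^+}{U}\,dx=0\quad\mbox{for }t\in(a,b),
\]
which proves (\ref{persist}).

Suppose that all phases from some phase on had the same sign, say positive. This includes the case of finitely many phases. By (\ref{blow}) and (\ref{persist}), $U-y_\infty(t)$ would be bounded above, uniformly for $t$ near $T$. This contradicts $y_\infty(T)=0$. So the sign of the phases changes infinitely often.

Let $t_1<t_2<\cdots$ be the times at which it changes, and let $\sigma$ be the sign of the first phase. Each interval $(t_j,t_{j+1})$ is made up of finitely many phases of sign $\sigma(-1)^j$ and their common endpoints. Now (\ref{blow}), (\ref{persist}) and Lemma~\ref{Compact} give the boundedness asserted in (ii). Since $t_j\ge s_j$, (\ref{rate}) shows that $T-t_j\le C/j$.\\

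\noindent{\it Step 5. To prove the lower bound in (iii)}\\

Let $f(r)=|r|^{m-1}r$ with $m>2$. Then $U$ is a multiple of $(\ell-x)^{-2/(m-1)}$, so $U\rho\in L^1(0,\ell)$ for $\rho(x)=\sin(\pi x/\ell)$. Constants in this step may depend on $y_0$, but not on $j$.

Fix $j\ge2$. Let $Y_n$ be the bang-bang trajectory of level $K_n$ on $[0,T]$ that starts with sign $\sigma$ and switches exactly at $t_1,\dots,t_{j-1}$. Along a subsequence, $Y_n$ converges to a trajectory $Y$. Let $[a,b]$ be contained in a phase lying in $(0,t_j)$. For large $n$ we have $|Y_n-Z_n|\in\mathcal D(a,b)$, so $\int_0^\ell\rho|Y_n-Z_n|\,dx$ is nonincreasing on $[a,b]$. By Lemma~\ref{Compact} and dominated convergence, $\int_0^\ell\rho|Y-y_\infty|\,dx$ is continuous in $t$ and nonincreasing on each of the finitely many phases in $(0,t_j)$. It vanishes at $t=0$. Hence $Y(t_j)=y_\infty(t_j)$.

Put $\e=T-t_j$ and $\lambda=\ell/(8\e)$. On $[0,3\ell/4]\times[t_j,T]$, compare $|Y-y_\infty|$ with the solution $Ce^{\lambda(x-3\ell/4)+\lambda^2(t-t_j)}$ of the heat equation. This gives
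\begin{equation}\label{upper}
\max_{[0,\ell/2]}|Y(T)|\le Ce^{-\ell^2/(64\e)} .
\end{equation}

To bound the same quantity from below, set $\kappa=4\pi j/\ell$, $\mu=e^{-9\pi j}$ and
\[
h(x,t)\triangleq\operatorname{Re}\big[e^{2\mathrm i\kappa^2(t-T)}\sinh((1+\mathrm i)\kappa x)\big].
\]
Then $h_t=h_{xx}$, $h(0,t)=0$, and $|h|\le e^{4\pi j}$ for $x\in[0,\ell]$. At the points $x_k=k\ell/(4j)\in(0,\ell/2]$, $1\le k\le2j$, we have $h(x_k,T)=(-1)^k\sinh(k\pi)$, where $\sinh(k\pi)>3$. Let $\tilde y$ be the regular trajectory that equals $\mu h$ on the parabolic boundary of $(0,\ell)\times(0,T)$. Since $|f(\mu h)|\le|\mu h|^2\le\mu e^{-\pi j}$, the maximum principle gives, for large $j$,
\[
|\tilde y|\le1,\qquad|\tilde y-\mu h|\le T\mu e^{-\pi j}\le\mu .
\]
Suppose that $|Y(T)|<\mu$ on $[0,\ell/2]$. For large $n$, the function $(Y_n-\tilde y)(T)$ then alternates at the $2j$ points $x_k$, with modulus at least $\mu$. The boundary value of $Y_n-\tilde y$ satisfies $\nu\le j$. Lemma~\ref{Thin} gives $e^{-9\pi j}\le Ce^{-cj^2}$, which is false for large $j$.

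Therefore, by (\ref{upper}), $e^{-9\pi j}\le Ce^{-\ell^2/(64\e)}$ for large $j$. This means that $T-t_j\ge c/j$ for large $j$, and so for all $j\ge1$ after decreasing $c$.
\end{proof}

\begin{Remark}
Suppose instead that $\omega=(\ell,\ell')$ with $\ell'<L$. The construction in Proposition~\ref{Approx} can be carried out at both ends of $\omega$. So $T_\infty$ is the larger of the two minimal times attached to $(0,\ell)$ and $(\ell',L)$. If $T_\infty>0$, then Theorem~\ref{Main} describes the limit of the optimal states on each of these two intervals whose minimal time equals $T_\infty$. An uncontrolled interval lying between two control regions is not covered.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{Angenent} S. Angenent, The zero set of a solution of a parabolic equation, J. Reine Angew. Math. 390 (1988), 79--96.

\bibitem{AT} S. Ani\c{t}a and D. Tataru, Null controllability for the dissipative semilinear heat equation, Appl. Math. Optim. 46 (2002), 97--105.

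\bibitem{BDD} C. Bandle, G. D\'iaz and J. I. D\'iaz, Solutions d'\'equations de r\'eaction-diffusion non lin\'eaires explosant au bord parabolique, C. R. Acad. Sci. Paris S\'er. I 318 (1994), 455--460.

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri and L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

\bibitem{DR} J. I. D\'iaz and A. M. Ramos, Positive and negative approximate controllability results for semilinear parabolic equations, Rev. Real Acad. Cienc. Exact. F\'is. Natur. Madrid 89 (1995), 11--30.

\bibitem{Fattorini} H. O. Fattorini, Time-optimal control of solutions of operational differential equations, J. SIAM Control 2 (1964), 54--59.

\bibitem{FCZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000), 583--616.

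\bibitem{HR} C. R. Hobby and J. R. Rice, A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc. 16 (1965), 665--670.

\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959), 1141--1164.

\bibitem{Keller} J. B. Keller, On solutions of $\Delta u=f(u)$, Comm. Pure Appl. Math. 10 (1957), 503--510.

\bibitem{LB} K. Le Balc'h, Small-time global null-controllability of slightly superlinear heat equations beyond the $3/2$ barrier, arXiv:2612.28706.

\bibitem{LW} Q. L\"u and Y. Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.

\bibitem{Matano} H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 29 (1982), 401--441.

\bibitem{MS} V. J. Mizel and T. I. Seidman, An abstract bang-bang principle and time-optimal boundary control of the heat equation, SIAM J. Control Optim. 35 (1997), 1204--1216.

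\bibitem{Osserman} R. Osserman, On the inequality $\Delta u\ge f(u)$, Pacific J. Math. 7 (1957), 1641--1647.

\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31 (2014), 477--499.

\bibitem{TW} F. Tr\"oltzsch and D. Wachsmuth, On the switching behavior of sparse optimal controls for the one-dimensional heat equation, arXiv:1705.03191.

\bibitem{Wang} G. Wang, $L^\infty$-null controllability for the heat equation and its consequences for the time optimal control problem, SIAM J. Control Optim. 47 (2008), 1701--1720.

\bibitem{WY} L. Wang and Q. Yan, Bang-bang property of time optimal controls for some semilinear heat equation, arXiv preprint, October 2015.

\end{thebibliography}

\end{document}
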